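# A Plane-Wave Proof of the Dual-Tree Fast Gauss Transform Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual-tree fast Gauss transform of Lee, Gray and Moore rests on three translation operators and three bounds on the absolute error of keeping $p$ series terms per coordinate. The standard proofs of the bounds apply a uniform inequality for Hermite functions to each term of a single or double series. We obtain all three from one short argument: write the Gaussian as an average of plane waves, and truncate inside the average. The argument needs only the Taylor remainder of $e^{it}$ and two moments of a normal variable. The resulting bounds hold in every dimension, at every order and for nodes of every radius, and they imply the original bounds throughout their stated ranges. For the Hermite-to-local approximation they are smaller by a factor of at least $2^{p+1}/3$.

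## 1 Fast Gaussian Summation

Kernel density estimation, like many computations in statistics and physics, requires sums of the form
$$G(x_q)=\sum_{x_r\in X_R}e^{-\|x_q-x_r\|^2/(2h^2)}.$$
Here $X_R\subset\mathbb R^D$ consists of $N_R$ *reference points*, $x_q$ is a *query point*, and $h>0$ is the *bandwidth*. We choose the unit of length so that $2h^2=1$. To restore general units, divide each displacement in the expansions below by $\sqrt{2h^2}$.

**Discrete aspect.** A dual-tree method [3] arranges the queries and the references in two trees. It approximates the effect of a reference node with center $x_R$ on a query node with center $x_Q$. Lee, Gray and Moore [9] equipped this recursion with the expansions of Greengard and Strain [5]. Their main result is stated as six lemmas: three translation identities (Lemmas 2.1–2.3 of [9]) and three error bounds (Lemmas 2.4–2.6 of [9]). Most of the work lies in the last bound, which accounts for two successive truncations. We prove all six, allowing the centers to be arbitrary points.

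**Continuous aspect.** For a multi-index $\alpha$, the Hermite function is $h_\alpha(x)=(-\partial)^\alpha e^{-\|x\|^2}$. For an integer $p\ge1$, write $\alpha<p$ when every $\alpha_j<p$. The *moments* of the reference node are
$$A_\alpha=\frac1{\alpha!}\sum_{x_r\in X_R}(x_r-x_R)^\alpha .$$
The algorithm chooses among the direct Hermite, direct local and Hermite-to-local approximations:
$$
\begin{aligned}
G_{DH}(x_q)&=\sum_{\alpha<p}A_\alpha\,h_\alpha(x_q-x_R),\\
G_{DL}(x_q)&=\sum_{\beta<p}\frac{(-1)^{|\beta|}}{\beta!}\Big[\sum_{x_r\in X_R}h_\beta(x_Q-x_r)\Big](x_q-x_Q)^\beta,\\
G_{H2L}(x_q)&=\sum_{\beta<p}\frac{(-1)^{|\beta|}}{\beta!}\Big[\sum_{\alpha<p}A_\alpha h_{\alpha+\beta}(x_Q-x_R)\Big](x_q-x_Q)^\beta .
\end{aligned}\tag{1}
$$
The last two are the Taylor series at $x_Q$ of $G$ and of $G_{DH}$, each cut to $p^D$ terms.

The error estimate of [5] was corrected by Baxter and Roussos [1] and later sharpened by Wan and Karniadakis [13]. The analysis in [9], expanded in [10], covers all three approximations. It bounds each series term by Cramér's inequality for Hermite functions, in the sharp form of Szász [12], and then sums geometric series. The later treatments by Wang and Greengard [14] and Huang et al. [7] also rely on Cramér's inequality. Lee and Gray [8] already used a Taylor remainder to remove the restriction on node size. They truncate by total degree, however, and still need both the Hermite inequality and a separate double-sum estimate for the Hermite-to-local case.

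**Plane waves.** Let $Z_1,\dots,Z_D$ be independent standard normal variables, and set $W=Z/h$ and $\phi(x)=e^{iW\cdot x}$. The Fourier transform of the Gaussian gives $e^{-\|x\|^2}=\mathbb E\,\phi(x)$. All moments of $W$ are finite, so we may differentiate under the expectation:
$$h_\alpha(x)=\mathbb E\big[(-iW)^\alpha\phi(x)\big].\tag{2}$$
This classical identity is the only fact about Hermite functions that we use.

Plane waves replace Hermite expansions as the computational basis in [4, 6], and their reading as an expectation underlies random Fourier features [11]. Bounding the Taylor remainder of a characteristic function by a moment is standard in probability [2, §XV.4]. Closest in technique are Wang, Li and Darve [15], who Taylor-expand the exponentials in a Fourier expansion to bound the numerical rank of radial kernels. Our contribution is to apply these ideas to the unchanged approximations (1), where they reduce the three error analyses to one.

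## 2 Translation Operators and Error Bounds

We begin with the operators. The proof of the error bounds in Theorem 2.4 does not depend on them.

Call a coefficient family $(A_\alpha)$ *admissible* if $|A_\alpha|\le K\rho^{|\alpha|}/\alpha!$ for some constants $K,\rho$. Moments are admissible, as is every finite family, so both full and truncated expansions are covered. With $A(z)=\sum_\alpha A_\alpha z^\alpha$, identity (2) gives
$$\sum_{\alpha\ge0}A_\alpha h_\alpha(x_q-x_R)=\mathbb E\big[A(-iW)\,\phi(x_q-x_R)\big].\tag{3}$$
Here and in the next two proofs, the absolute values of the terms inside the expectation sum to at most $Ke^{\rho'\|W\|_1}$ for some constant $\rho'$. This is integrable, which justifies every interchange and gives absolute convergence.

For the moments, $A(z)=\sum_{x_r}e^{z\cdot(x_r-x_R)}$. In that case (3) equals $\sum_{x_r}\mathbb E\,\phi(x_q-x_r)=G(x_q)$.

The first operator, due to [5], carries an expansion from the reference tree to the query tree.

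**Lemma 2.1. Hermite-to-local (H2L) operator.** *For admissible $(A_\alpha)$ and all $x_q$,*
$$\sum_{\alpha\ge0}A_\alpha h_\alpha(x_q-x_R)=\sum_{\beta\ge0}B_\beta(x_q-x_Q)^\beta,\qquad 
B_\beta=\frac{(-1)^{|\beta|}}{\beta!}\sum_{\alpha\ge0}A_\alpha h_{\alpha+\beta}(x_Q-x_R).$$

*Proof.* Substitute $\phi(x_q-x_R)=\phi(x_Q-x_R)\sum_\beta (iW)^\beta(x_q-x_Q)^\beta/\beta!$ in (3) and apply (2). ∎

When the $A_\alpha$ are the moments, the $B_\beta$ are therefore the Taylor coefficients of $G$. Thus converting the infinite Hermite expansion and then truncating, as in Lemma 2.5 of [9], produces exactly $G_{DL}$.

The second operator passes moments from a child up to its parent.

**Lemma 2.2. Hermite-to-Hermite (H2H) operator.** *For admissible $(A'_\alpha)$ and all $x_q$,*
$$\sum_{\alpha\ge0}A'_\alpha h_\alpha(x_q-x_{R'})=\sum_{\gamma\ge0}A_\gamma h_\gamma(x_q-x_R),\qquad 
A_\gamma=\sum_{\alpha\le\gamma}A'_\alpha\frac{(x_{R'}-x_R)^{\gamma-\alpha}}{(\gamma-\alpha)!}.$$
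*If the $A'_\alpha$ are the moments of a point set about $x_{R'}$, then the $A_\gamma$ are its moments about $x_R$.*

*Proof.* The coefficient formula says that $A(z)=A'(z)e^{z\cdot(x_{R'}-x_R)}$. Hence $A'(-iW)\phi(x_q-x_{R'})=A(-iW)\phi(x_q-x_R)$, and taking expectations gives the identity. The same multiplication turns $\sum e^{z\cdot(x_r-x_{R'})}$ into $\sum e^{z\cdot(x_r-x_R)}$. ∎

The third operator passes a local expansion from a parent down to its child.

**Lemma 2.3. Local-to-local (L2L) operator.** *For a polynomial, or a power series that converges absolutely everywhere,*
$$\sum_{\beta\ge0}B_\beta(x_q-x_{Q'})^\beta=\sum_{\alpha\ge0}\Big[\sum_{\beta\ge\alpha}\binom\beta\alpha B_\beta(x_Q-x_{Q'})^{\beta-\alpha}\Big](x_q-x_Q)^\alpha .$$

*Proof.* Apply the binomial theorem to $x_q-x_{Q'}=(x_q-x_Q)+(x_Q-x_{Q'})$. Absolute convergence at the vector with coordinates $|(x_q-x_Q)_j|+|(x_Q-x_{Q'})_j|$ permits the regrouping. ∎

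We now turn to the main result. For $r>0$, consider the two size conditions
$$\text{(R)}\quad \|x_r-x_R\|_\infty\le rh\ \text{ for all }x_r\in X_R,\qquad\qquad \text{(Q)}\quad\|x_q-x_Q\|_\infty\le rh .$$
Let $\mu_n=\mathbb E|Z_1|^n$, and put
$$\delta_1=\frac{\mu_p\,r^p}{p!},\qquad \delta_2=2\delta_1+\frac{\mu_{2p}\,r^{2p}}{(p!)^2}.$$

**Theorem 2.4. Error Bounds for All Three Truncations.** *Let $D,p\ge1$ be integers and let $r>0$. At the query point $x_q$:*

1. *If (R) holds, then $|G-G_{DH}|\le N_R\big[(1+\delta_1)^D-1\big]$.*
2. *If (Q) holds, then $|G-G_{DL}|\le N_R\big[(1+\delta_1)^D-1\big]$.*
3. *If both hold, then $|G-G_{DH}|+|G_{DH}-G_{H2L}|\le N_R\big[(1+\delta_2)^D-1\big]$.*

Part 3 bounds both the total error $|G-G_{H2L}|$ and the error of the second truncation alone.

*Proof.* With the centers fixed, $G$ and its approximations are additive over reference points, so it suffices to treat a single point $x_r$. Define the truncated plane wave
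$$\phi_p(u)=\sum_{\alpha<p}\frac{(iW)^\alpha u^\alpha}{\alpha!}=\prod_{j=1}^D\sum_{n<p}\frac{(iW_ju_j)^n}{n!}.$$
Write $x_q-x_r=a+b+c$, where $a=x_q-x_Q$, $b=x_R-x_r$ and $c=x_Q-x_R$. Substituting (2) into the finite sums (1) gives
$$
\begin{aligned}
G&=\mathbb E[\phi(a)\,\phi(b)\,\phi(c)], &\qquad G_{DH}&=\mathbb E[\phi(a)\,\phi_p(b)\,\phi(c)],\\
G_{DL}&=\mathbb E[\phi_p(a)\,\phi(b)\,\phi(c)], & G_{H2L}&=\mathbb E[\phi_p(a)\,\phi_p(b)\,\phi(c)].
\end{aligned}\tag{4}
$$

For real $t$, Taylor's formula gives
$$\Big|e^{it}-\sum_{n<p}\frac{(it)^n}{n!}\Big|=\Big|\frac{(it)^p}{(p-1)!}\int_0^1(1-s)^{p-1}e^{ist}\,ds\Big|\le\frac{|t|^p}{p!}.$$
So if $\|u\|_\infty\le rh$, the $j$th factor of $\phi_p(u)$ is $e^{iW_ju_j}$, which has modulus one, plus an error of modulus at most $\eta_j=|rZ_j|^p/p!$. Multiplying out,
$$|\phi_p(u)-\phi(u)|\le M-1\quad\text{and}\quad|\phi_p(u)|\le M,\qquad\text{where } M=\prod_{j=1}^D(1+\eta_j).$$
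This applies to $u=b$ under (R) and to $u=a$ under (Q). Since $|\phi|=1$, under the respective hypotheses (4) yields
$$|G-G_{DH}|\le\mathbb E[M-1],\qquad |G-G_{DL}|\le\mathbb E[M-1],\qquad |G_{DH}-G_{H2L}|\le\mathbb E[(M-1)M].$$
The first and third bounds add up to $\mathbb E[M^2]-1$. By independence, $\mathbb E[M]=(1+\delta_1)^D$ and $\mathbb E[M^2]=(1+\delta_2)^D$. ∎

It remains to compare these bounds with the expressions in [9].

**Corollary 2.5. The Error Bounds of Lee, Gray and Moore.** *For $0<r<1$, the bound in parts 1 and 2 of Theorem 2.4 is at most*
$$\frac{N_R}{(1-r)^D}\sum_{k=0}^{D-1}\binom Dk(1-r^p)^k\Big(\frac{r^p}{\sqrt{p!}}\Big)^{D-k}.\tag{5}$$
*For $0<r<\frac12$, the bound in part 3 is at most $3/2^{p+1}$ times, and hence less than,*
$$\frac{N_R}{(1-2r)^{2D}}\sum_{k=0}^{D-1}\binom Dk\big(1-(2r)^p\big)^{2k}\Big(\frac{(2r)^p\,(2-(2r)^p)}{\sqrt{p!}}\Big)^{D-k}.\tag{6}$$

*Proof.* We have $\mu_0=1$, $\mu_1=\sqrt{2/\pi}$ and, integrating by parts, $\mu_{n+2}=(n+1)\mu_n$. Hence $\mu_p\le\sqrt{p!}$ by induction, and $\mu_{2p}=1\cdot3\cdots(2p-1)\le2^pp!$. It follows that
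$$\delta_1\le\frac{r^p}{\sqrt{p!}},\qquad\text{and for }r<\tfrac12,\quad \delta_2\le\frac{2r^p}{\sqrt{p!}}+\frac{(2r^2)^p}{p!}\le\frac{3r^p}{\sqrt{p!}}.$$

Both (5) and (6) have the form $N_R\sum_{k<D}\binom DkU^kV^{D-k}$. We compare this term by term with $N_R[(1+\delta)^D-1]=N_R\sum_{k<D}\binom Dk\delta^{D-k}$. In (5),
$$U=\frac{1-r^p}{1-r}\ge1,\qquad V=\frac{r^p}{(1-r)\sqrt{p!}}\ge\delta_1 .$$
In (6), put $s=2r<1$. Since $2-s^p\ge2-s\ge2(1-s)^2$,
$$U=\Big(\frac{1-s^p}{1-s}\Big)^2\ge1,\qquad V=\frac{s^p(2-s^p)}{(1-s)^2\sqrt{p!}}\ge\frac{2s^p}{\sqrt{p!}}\ge\frac{2^{p+1}}3\,\delta_2 .$$
The stated factor follows because $2^{p+1}/3>1$ and every exponent $D-k$ is at least one. ∎

Parts 1 and 2 with the bound (5) give Lemmas 2.4 and 2.5 of [9]. Part 3 with the bound (6) gives Lemma 2.6 of [9].

## 3 Algorithm and Results

**Algorithm.** Theorem 2.4 concerns the same approximations that the algorithm of [9] computes, so it can replace (5) and (6) in the choice of $p$.

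In exact arithmetic, moving expansions through the trees adds no error. In Lemma 2.2, the parent's moments with $\gamma<p$ depend only on the children's moments with $\alpha<p$. In Lemma 2.3, a polynomial is only rewritten about a new center.

For each query, the recursion partitions the full set of $N$ reference points into nodes, each summed exactly or by one of the formulas (1). Following [8], accept an approximation only when its error bound is at most $\epsilon\,(N_R/N)\,G_Q^{\min}$, where $G_Q^{\min}$ is a lower bound on the full kernel sum for every query in the node. The fractions $N_R/N$ sum to one over the partition, so every query has relative error at most $\epsilon$.

**Size of the bounds.** The table evaluates the Hermite-to-local bounds per reference point for $D=2$, to two significant digits.

| Bound | $p=2$ | $p=4$ | $p=6$ | $p=8$ |
|---|---|---|---|---|
| (6), $r=1/4$ | $7.1$ | $0.70$ | $3.6\times10^{-2}$ | $1.2\times10^{-3}$ |
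| Theorem 2.4, $r=1/4$ | $0.14$ | $2.0\times10^{-3}$ | $2.0\times10^{-5}$ | $1.6\times10^{-7}$ |
| Theorem 2.4, $r=1$, where (6) does not apply | $6.6$ | $1.1$ | $0.13$ | $1.3\times10^{-2}$ |

**Discussion.** The difficulty in the Hermite-to-local bound comes from $h_{\alpha+\beta}$, which couples the two truncation indices. In [9] this leads to a double series that is split into three pieces, each estimated with the Hermite inequality. Inside the expectation (2), the coupling is the monomial $(-iW)^{\alpha+\beta}$, which factors. Each truncation then perturbs its own factor of modulus one, and the second truncation only changes $\mathbb E[M]$ to $\mathbb E[M^2]$. As a result, the proof of Theorem 2.4 contains no infinite series and no inequality for Hermite functions, and needs no upper limit on $r$.

Like the bounds of [9], ours are uniform in the distance between the nodes. They do not include the decay factor for separated nodes found in [8, 14]. The cost of storing $p^D$ coefficients is also unchanged, and we make no claim about measured running times.

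## References

[1] B. J. C. Baxter and G. Roussos. A new error estimate of the fast Gauss transform. *SIAM J. Sci. Comput.*, 24(1):257–259, 2002.

[2] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[3] A. Gray and A. Moore. 'N-body' problems in statistical learning. *Advances in Neural Information Processing Systems 13*, 2001.

[4] L. Greengard, S. Jiang, M. Rachh and J. Wang. A new version of the adaptive fast Gauss transform for discrete and continuous sources. arXiv:2305.07165.

[5] L. Greengard and J. Strain. The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*, 12(1):79–94, 1991.

[6] L. Greengard and X. Sun. A new version of the fast Gauss transform. *Documenta Mathematica*, Extra Volume ICM III:575–584, 1998.

[7] B. Huang, Z. Song, O. Weinstein, J. Yin, H. Zhang and R. Zhang. A dynamic low-rank fast Gaussian transform. arXiv:2202.12329.

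[8] D. Lee and A. Gray. Faster Gaussian summation: theory and experiment. *Uncertainty in Artificial Intelligence*, 2006. arXiv:1206.6857.

[9] D. Lee, A. Gray and A. Moore. Dual-tree fast Gauss transforms. *Advances in Neural Information Processing Systems 18*, 747–754, 2005.

[10] D. Lee, A. Gray and A. Moore. Dual-tree fast Gauss transforms (extended version). arXiv:1102.2878.

[11] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems 20*, 2007.

[12] O. Szász. On the relative extrema of the Hermite orthogonal functions. *J. Indian Math. Soc.*, 15:129–134, 1951.

[13] X. Wan and G. E. Karniadakis. A sharp error estimate for the fast Gauss transform. *J. Comput. Phys.*, 219:7–12, 2006.

[14] J. Wang and L. Greengard. An adaptive fast Gauss transform in two dimensions. *SIAM J. Sci. Comput.*, 40(3):A1274–A1300, 2018.

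[15] R. Wang, Y. Li and E. Darve. On the numerical rank of radial basis function kernels in high dimension. arXiv:1706.07883.
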